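\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Optimal Lossy Codes for the Gaussian Wiretap Channel Under Squared Error Are Asymptotically Hybrid Digital-Analog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many hybrid digital-analog codes are known to attain the minimum mean-squared distortion over the Gaussian channel and the degraded Gaussian wiretap channel. We prove that, asymptotically, there are no other optimal codes. The source is i.i.d. It is either Gaussian, with jointly Gaussian side information at the receiver, or arbitrary, with finite variance and no side information. The bandwidth ratio and the leakage rate are arbitrary, and the minimum distortion is assumed to be positive. In every sequence of codes attaining this distortion, the channel input is, up to a vanishing mean-squared error per sample, an affine function of the source with coefficients selected by a digital index. The index has vanishing conditional entropy rate at the receiver. If the Shannon lower bound is not tight, the linear part vanishes and the code is asymptotically digital. For the Gaussian source we deduce the complete set of distortion curves that optimal codes can have above the design SNR. We also show, for this source, that encoders which are uniformly Lipschitz in the source and in Gaussian local randomness can be optimal only in the case where uncoded transmission is.
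\end{abstract}

\section{Introduction}

A Gaussian source can be sent optimally over a Gaussian channel by separate source and channel coding. When the bandwidths agree, it can also be sent optimally with no coding at all \cite{Gob}. Bross, Lapidoth and Tinguely \cite{BLT} joined these two solutions by a continuum of optimal hybrid digital-analog schemes, and Tian and Shamai \cite{TS} enlarged the family. Hybrid schemes for unequal bandwidths appear in \cite{MP,RFZ}, and for a receiver with side information in \cite{KZ,WNC}. A general hybrid architecture is given in \cite{MLK}. The choice among optimal schemes matters because they behave differently when the signal-to-noise ratio (SNR) departs from its design value.

The same search has been carried out on the Gaussian wiretap channel \cite{Wyn,LH}. Wilson and Narayanan \cite{WN} added an analog layer to a wiretap code. Bagherikaram and Plataniotis \cite{BP}, whose work is our starting point, gave the receiver side information. They described infinitely many secure hybrid schemes with the minimum distortion and computed their performance at higher SNR. Side information at the eavesdropper is considered in \cite{VPS}.

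All of these optimal schemes have one form: the receiver decodes an index, and given the index the transmitter is affine. Nothing in the problem statement asks for this. Nonlinear analog mappings have been studied since the beginning of the subject, and Floor and Ramstad \cite{FR} ask whether suitable high-dimensional versions of them can be built to reach the optimum. It is therefore natural to ask what the set of \emph{all} optimal codes looks like.

The necessary conditions that we know of concern distributions. Gastpar, Rimoldi and Vetterli \cite{GRV} give the conditions for equality in Shannon's converse. The output law of good channel codes is described in \cite{SV,PV}, and the estimation error of good Gaussian wiretap codes in \cite{BSPS}. Reznic, Feder and Zamir \cite{RFZ} bound the rate at which an optimal code can improve with the SNR. None of these results determines the encoder. For a Gaussian source, the equality conditions say that the posterior of a block of $m$ samples is Gaussian up to relative entropy $o(m)$. If it were exactly Gaussian, a comparison of densities would force a deterministic encoder to be affine. Separate coding shows that this conclusion does not survive the $o(m)$ term, which can hide a digital layer of positive rate.

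We show that a digital layer is the only thing it can hide. The setting is squared error with positive minimum distortion, for a Gaussian source with Gaussian side information or for any i.i.d. source of finite variance without side information. Theorem~\ref{main} states that every optimal sequence of codes is hybrid digital-analog, up to errors that vanish per sample. No regularity of the encoder is assumed. To our knowledge the result is new even with no eavesdropper, no side information and equal bandwidths. For the Gaussian source, Theorem~\ref{lip} rules out uniformly Lipschitz analog mappings outside the matched case, and Theorem~\ref{curve} lists all distortion curves of optimal codes above the design SNR.

The main step concerns a Fisher information of the posterior, defined by adding a little noise to the source and removing it only after $m\to\infty$. As a function of the SNR this quantity is concave, because it is a limit of mutual informations. We show that it is also a power series with nonnegative coefficients. It is therefore affine, and this forces the receiver's estimate to be affine in the channel noise.

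\section{Preliminaries And Related Works}

\subsection{Notation}

Logarithms are natural and $C(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A sequence of random matrices is \emph{bounded} if their operator norms are bounded by one constant. We put $\mmse(F|T)=E|F-E[F|T]|^2$. A relative entropy $\KL$ between conditional laws is averaged over the conditioning variable. Newly introduced noise vectors are standard Gaussian and independent of everything else. The letter $K$ denotes constants that do not depend on the block length.

\subsection{System Model And Problem Statement}

\underline{Source Model}: The source $V\in\R^m$ has i.i.d. components with mean zero and variance one. The receiver knows $S=\sqrt\tau\,V+N_S$. Throughout the paper, either the source is Gaussian and $\tau\ge0$, or the source is arbitrary and $\tau=0$. In the notation of \cite{BP}, $\tau=\sigma_v^2/\sigma_t^2-1$. Let $R(D)$ be the rate-distortion function given $S$. In the Gaussian case $R(D)=\frac12\log^+\frac1{(1+\tau)D}$.

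\underline{Channel Model}: The input $X\in\R^n$ satisfies $E|X|^2\le n$, and $n/m\to\rho\in(0,\infty)$. The receiver and the eavesdropper observe
\[
Y=\sqrt\gamma\,X+N_Y,\qquad Z=\sqrt{\gamma_e}\,X+N_Z,\qquad 0\le\gamma_e<\gamma .
\]
We write $Y_s$ for the output at SNR $s$. Only the marginal channels matter, so outputs at different SNRs are taken to be physically degraded. The choice $\gamma_e=0$ removes the eavesdropper.

\underline{Coding Scheme}: An encoder is any conditional law of $X$ given $V$. The receiver forms $\hat V=E[V|Y,S]$. The distortion at SNR $s$ is $D_m(s)=\frac1m\mmse(V|Y_s,S)$. A sequence of codes may be indexed by any infinite set of block lengths.

\underline{Secrecy Requirements}: We require $\limsup\frac1mI(V;Z)\le I_\epsilon$. We assume $0\le I_\epsilon\le\rho C(\gamma_e)$, since at the upper value the constraint is already void. Put
\[
R_k=\rho C(\gamma_e)-I_\epsilon,\qquad R^*=\rho C(\gamma)-R_k>0 .
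\]
We assume $R^*<R(0+)$, which always holds for a source with a density. Then $R(D^*)=R^*$ for a unique $D^*>0$. This is the minimum distortion, which separate coding attains. Put
\[
a=1/D^*,\qquad b=a-\tau>1 .
\]

\begin{defi}
A sequence of codes is \emph{optimal} if it meets the power and secrecy constraints and $D_m(\gamma)\to D^*$. The problem is \emph{tight} if the Shannon lower bound holds with equality at $D^*$, that is, $R^*=h(V_1|S_1)-\frac12\log(2\pi eD^*)$.
\end{defi}

The Gaussian problem is always tight. Discrete sources and bounded sources never are.

\subsection{Related Works}

Besides the conditional entropy power inequality, we use the following results.

\subsubsection{Information and estimation}
If $E|F|^2<\infty$ and $F_s=\sqrt sF+N$, then \cite{GSV}
\begin{equation}\label{immse}
I(F;F_t|T)=\frac12\int_0^t\mmse(F|T,F_s)\,ds .
\end{equation}
If $T_1$ is a function of $T_2$, subtracting two such identities gives
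\begin{equation}\label{area}
\int_0^\infty E\big|E[F|T_2,F_s]-E[F|T_1,F_s]\big|^2ds\le2I(F;T_2|T_1).
\end{equation}

\subsubsection{Gaussian inequalities}
Talagrand's inequality \cite{Tal} states that a law at relative entropy $\delta$ from the standard Gaussian can be coupled to it with mean-squared distance at most $2\delta$. Suppose that $\KL(P_{V|T}\|\cN(\nu,\Sigma))=o(m)$, where $\nu$ and $\Sigma$ are functions of $T$. Then
\begin{equation}\label{tal}
V=\nu+\Sigma^{1/2}(\Xi+e),\qquad E|e|^2=o(m),
\end{equation}
with $\Xi$ standard Gaussian and independent of $T$. Hence, if $A=A(T)$ and $A\Sigma^{1/2}$ is bounded,
\begin{equation}\label{quad}
E|A(V-\nu)|^2=\mmse(AV|T)+o(m)=E\tr A\Sigma A^T+o(m).
\end{equation}
The logarithmic Sobolev inequality \cite{Gro} states that $\KL(p\|q)\le\frac\lambda2E_p|\nabla\log p-\nabla\log q|^2$ when $q$ is Gaussian with covariance at most $\lambda I$.

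If $F$ is a $\sqrt c$-Lipschitz function of a standard Gaussian vector, its logarithmic Sobolev constant is at most $c$. By \cite[Theorem 1.6]{KO}, every function $U$ of $F$ with finite entropy then satisfies
\begin{equation}\label{sdpi}
I(U;F+N)\le\frac c{1+c}H(U).
\end{equation}

Finally, let $N,N'$ be jointly Gaussian standard vectors with $E[N'N^T]=rI$. Conditioning a function of $N$ on $N'$ multiplies its Hermite component of degree $j$ by $r^j$.

\subsubsection{Rate-distortion duality}
For $\tau=0$ and $D>0$, Csisz\'ar \cite{Csi} shows that
\begin{equation}\label{dual}
R(D)=\max\{E\log\alpha(V_1)-sD\}.
\end{equation}
The maximum is over $s\ge0$ and functions $\alpha>0$ such that $c(w):=E[\alpha(V_1)e^{-s(V_1-w)^2}]\le1$ for all real $w$.

\subsubsection{Random codebooks}
Suppose that the information density of a pair $(\Theta,T)$, divided by $m$, tends in probability to $I$. Draw $\lceil e^{mR}\rceil$ independent copies of $\Theta$, and send a uniformly chosen one through $P_{T|\Theta}$. If $R<I$, the mean decoding error tends to zero. If $R>I$, the mean total variation distance between the output law and $P_T$ tends to zero \cite{HV}.

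\section{The Structure of Optimal Codes}

\begin{thm}\label{main}
In the model of Section II-B, take any optimal sequence of codes. There exist a discrete function $U$ of $(V,X)$, vectors $x_U$, and $n\times m$ matrices $Q_U$ with $\gamma Q_U^TQ_U\prec bI$, such that
\begin{gather}
E|X-x_U-Q_UV|^2=o(m),\qquad H(U|Y,S)=o(m),\label{hda}\\
H(U|V)=mR_k+o(m).\label{key}
\end{gather}
(a) If the problem is tight, they can be chosen together with vectors $\nu_U$ so that, for $\Sigma_U=(bI-\gamma Q_U^TQ_U)^{-1}$,
\begin{gather}
\KL\big(P_{V|U}\,\|\,\cN(\nu_U,\Sigma_U)\big)=o(m),\label{gauss}\\
E\big|a\hat V-\Sigma_U^{-1}\nu_U-\sqrt\tau S-\sqrt\gamma\,Q_U^T(Y-\sqrt\gamma\,x_U)\big|^2=o(m).\label{dec}
\end{gather}
(b) If the problem is not tight, one can take $Q_U=0$.
\end{thm}

Thus $x_U$ is the digital codeword and $Q_UV$ is the analog signal. By (\ref{hda}), the receiver can place $U$ in a list of size $e^{o(m)}$ with high probability. Equation (\ref{key}) says that the randomness which protects the source is carried by the index. In case (a) the source is asymptotically Gaussian given the index, and the receiver uses the corresponding linear estimator. The rest of this section proves the theorem.

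\subsection{Equality Conditions And Digital Indices}

\begin{lem}\label{eq}
Every sequence that meets the constraints has $\liminf D_m(\gamma)\ge D^*$. An optimal sequence satisfies
\[
I(V;Y|S)=mR^*+o(m),\quad I(X;Y|Z,V)=o(m),\quad I(X;Y|V)=mR_k+o(m).
\]
\end{lem}
\begin{IEEEproof}
Write $I(X;Y|S)=nC(s)$, where $s\le\gamma$. The entropy power inequality gives $I(X;Z|S)\ge nC(s\gamma_e/\gamma)$. Hence
\begin{align*}
mR(D_m(\gamma))\le I(V;Y|S)&=I(V;Z|S)+I(X;Y|Z,S)-I(X;Y|Z,V)\\
&\le I(V;Z)+n[C(s)-C(s\gamma_e/\gamma)]-I(X;Y|Z,V).
\end{align*}
The bracket increases strictly in $s$, so the last line is at most $mR^*+o(m)$. For an optimal sequence we obtain the first two relations and $s\to\gamma$. The third follows from $I(X;Y|V)=I(X;Y|S)-I(V;Y|S)$.
\end{IEEEproof}

Equation (\ref{key}) now follows from (\ref{hda}). Indeed $H(U|V)=I(X;Y|V)-I(X;Y|V,U)+H(U|V,Y)$, and the last two terms are $o(m)$.

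\emph{Limits:} Fix a nonprincipal ultrafilter on the block lengths. In the proofs, $\lim$ and $o(m)$ refer to this ultrafilter. It suffices to prove the theorem in this sense. To see this, add the errors to be controlled, divide by $m$, and take the infimum over all choices of $U$ and its coefficients. A sequence with limit zero along every such ultrafilter tends to zero.

We use three elementary facts. Limits commute with integrals of uniformly bounded monotone functions over bounded intervals. Next, if $\delta_{k,m}\ge0$ and $\inf_k\lim_m\delta_{k,m}=0$, then $\lim_m\delta_{k_m,m}=0$ for some $k_m$; we call this a \emph{diagonal choice}. Finally, for sequences of random vectors or matrices of a given shape, put
\[
\|f\|^2=\lim\tfrac1mE|f|^2,
\]
and write $f\simeq g$ if $\|f-g\|=0$. The sequences of finite norm form a Hilbert space modulo $\simeq$, namely the ultraproduct of the $L^2$ spaces. Conditional expectations act on it as orthogonal projections.

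We collect the signals and observations as
\[
W=(V,X),\qquad G=(\sqrt\gamma X,\sqrt\tau V),\qquad O=(Y,S)=G+N .
\]
Note that $I(W;O)\le Km$. Hats denote conditional expectations given $O$.

The next lemma shows that nearby Gaussian observations carry almost the same information.

\begin{lem}\label{near}
Let $F,\tilde F\in\R^k$, an orthogonal projection $\Pi$, and a variable $T_0$ be functions of a random element $\Theta$. For $0<\eta\le1$ put $P=(1-\eta)(I-\Pi)$ and
\[
T=F+N_1,\qquad\tilde T=\tilde F+PN_1+(I-P^2)^{1/2}N_2 .
\]
Then $I(\Theta;\tilde T|T,T_0)$ and $I(\Theta;T|\tilde T,T_0)$ are both at most
\[
\frac{\eta k}2+\frac{E|F-\tilde F|^2+2E\operatorname{rank}\Pi}{2\eta}.
\]
\end{lem}
\begin{IEEEproof}
Let $v=1-(1-\eta)^2\ge\eta$. The first information is at most the mean of $\KL(\cN(\tilde F+PN_1,I-P^2)\|\cN(T,vI))$. The means contribute at most $(E|F-\tilde F|^2+\eta^2k+E\operatorname{rank}\Pi)/(2v)$. The covariances differ only on the range of $\Pi$, and contribute at most $E\operatorname{rank}\Pi/(2v)$. Given $\Theta$, the noises of $T$ and $\tilde T$ are exchangeable, which gives the second bound.
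\end{IEEEproof}

Call $U$ an \emph{index} if it is a discrete function of $W$ with $H(U|O)=o(m)$. Anything that both terminals know approximately can be put into an index. This is an approximate form of the common part of G\'acs and K\"orner \cite{GK}.

\begin{lem}\label{index}
(a) Let $U_0$ be an index, and let $f(W)\simeq\tilde f(O,U_0)$ be vectors of dimension at most $Km$. Then there is an index $U$ which determines $U_0$ and satisfies $\mmse(f|U)=o(m)$.

(b) Let $M(W)\simeq\tilde M(O)$ be $(n+m)\times m$ matrices, and suppose that $M$ is a limit in norm of bounded sequences. Then $\mmse(M|U)=o(m)$ for some index $U$.
\end{lem}
\begin{IEEEproof}
(a) Fix $\Delta>0$ and let $\omega$ be uniform on $[0,\Delta)$. Put $U_i=\lfloor(f_i+\omega)/\Delta\rfloor$ for $i\ge1$, and define $\tilde U_i$ from $\tilde f$ in the same way. Then
\[
\sum_iE|U_i-\tilde U_i|=\sum_iE|f_i-\tilde f_i|/\Delta=o(m).
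\]
An integer variable with mean absolute value $y$ has entropy at most $y\log2+(1+y)\log(1+y)-y\log y$. This function is concave and vanishes at zero. So $U=(U_0,U_1,\dots)$ has $H(U|O,\omega)=o(m)$, and $(U,\omega)$ determines each $f_i$ within $\Delta$. Fix a good value of $\omega$ and make a diagonal choice of $\Delta$.

(b) A matrix has too many entries to be quantized in this way, so we quantize its action on a few random vectors. Clipping singular values at $L$ is the nearest-point projection onto a convex set, so it preserves $\simeq$. By a diagonal choice of $L$, we may assume that $M$ and $\tilde M$ have operator norm at most $L$.

Let $\xi=(\xi_1,\dots,\xi_k)$ be independent standard Gaussian vectors in $\R^m$. Let $U$ be the quantization of $(M\xi_1,\dots,M\xi_k)$ as in (a). Since $M\xi_l\simeq\tilde M\xi_l$, we have $H(U|O,\xi,\omega)=o(m)$. Thus $H(U|\xi,\omega)\le I(W;O)+o(m)$.

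Let $W'$ be a conditionally independent copy of $W$ given $(U,\xi,\omega)$, and put $A=M(W)-M(W')$. Then $|A\xi_l|^2\le\Delta^2(n+m)$ for every $l$. Each of $W$ and $W'$ is independent of $(\xi,\omega)$, so
\[
I(A;\xi)\le I(W';\xi,\omega|W)\le I(W';W|\xi,\omega)\le H(U|\xi,\omega).
\]
Put $s=1/(8L^2)$. A fixed matrix $A$ with singular values $\sigma_i\le2L$ satisfies
\[
Ee^{-s|A\xi_1|^2}=\prod_i(1+2s\sigma_i^2)^{-1/2}\le e^{-s|A|^2/2}.
\]
The Donsker--Varadhan inequality therefore gives $sE[k|A|^2/2-\sum_l|A\xi_l|^2]\le I(A;\xi)$. Consequently
\[
\mmse(M|U,\xi,\omega)=\tfrac12E|A|^2\le\Delta^2(n+m)+8L^2I(W;O)/k+o(m).
\]
Fix $(\xi,\omega)$ so that $\mmse(M|U)+H(U|O)$ is at most its mean. Then make a diagonal choice with $k\to\infty$ and $\Delta\to0$.
\end{IEEEproof}

\subsection{The Tight Case}

By Lemma~\ref{eq}, $h(V|O)=\frac m2\log(2\pi e/a)+o(m)$. Also $\|V-\hat V\|^2=1/a$. Hence every index $U$, including the constant one, satisfies
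\begin{equation}\label{post}
\KL\big(P_{V|O,U}\,\|\,\cN(\hat V,I/a)\big)=o(m).
\end{equation}
Mean-squared error is at least entropy power. By the Pythagorean identity, any further observation $T$ therefore satisfies
\begin{equation}\label{stable}
\|E[V|O,T]-\hat V\|^2\le\frac2a\lim\frac1mI(V;T|O).
\end{equation}

\emph{Step 1: Moving past a threshold.} The function $\psi(s)=\lim\frac1m\mmse(X|Y_s,S)$ may jump at $\gamma$. We remove the jump by a vanishing perturbation, a familiar device in high-dimensional inference \cite{KM}. By a diagonal choice there are $\gamma_m\ge\gamma$ with $\lim\gamma_m=\gamma$ and $\lim\frac1m\mmse(X|Y_{\gamma_m},S)=\psi(\gamma+)$. Replace $X$ by $\sqrt{\gamma_m/\gamma}\,X$.

The new output adds only $o(m)$ information about $W$. The new $X$, $O$ and $\hat V$ are $\simeq$ the old ones, the last by (\ref{stable}). So the relations of Lemma~\ref{eq}, (\ref{post}) and (\ref{stable}) still hold, and (\ref{hda}), (\ref{gauss}) and (\ref{dec}) pass back to the original code. We may thus assume that $\psi$ is right-continuous at $\gamma$.

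\emph{Step 2: A concave Fisher information.} Let $B$ and $\beta$ be independent Brownian motions, with $B(1)=N$. For $\lambda\ge1$ and $t>0$ put
\[
O_\lambda=\lambda G+B(\lambda),\qquad V_t=V+\beta(1/t),
\]
and let $V_0$ be void. A noisy copy of the source is also the auxiliary variable in \cite{RFZ}. Define
\begin{gather*}
d(\lambda,t)=\lim\tfrac1m\mmse(V|O_\lambda,V_t),\qquad\chi(\lambda,t)=\lim\tfrac1m\mmse(G|O_\lambda,V_t),\\
p(\lambda,t)=\lim2\pi e\,\exp\big(-\tfrac2mh(V|O_\lambda,V_t)\big).
\end{gather*}
We have $pd\ge1$, and (\ref{immse}) gives $\partial_tp=pd$ almost everywhere. So $p-t$ is nondecreasing in $t$.

The estimator $(a\hat V+tV_t)/(a+t)$ shows that $d(1,t)\le1/(a+t)$. Integrating from $p(1,0)=a$ gives $p(1,t)\le a+t$. As $pd\ge1$,
\begin{equation}\label{base}
p(1,t)=1/d(1,t)=a+t .
\end{equation}
By (\ref{immse}) and Lemma~\ref{eq},
\[
\tfrac12(\gamma-\gamma_e)\mmse(X|O,V_t)\le I(X;Y|Z,S,V_t)\le I(V;O|V_t)+o(m).
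\]
Since $h(V|V_t)\le\frac m2\log(2\pi e/t)$, equation (\ref{base}) bounds the right side by $ma/(2t)+o(m)$. Therefore
\begin{equation}\label{decay}
\chi(\lambda,t)\le K/t .
\end{equation}

Lemma~\ref{eq} and (\ref{immse}) also give $\mmse(X|V,Y)=o(m)$. So $I(W;O_\lambda|O,V)=o(m)$, and $I(V;O_\lambda|O,V_t)=I(W;O_\lambda|O,V_t)+o(m)$. It follows that
\[
p(\lambda,t)=(a+t)\exp\int_1^\lambda\chi(s,t)\,ds .
\]
By (\ref{decay}), the monotone limit
\[
J(\lambda):=\lim_{t\to\infty}\big(p(\lambda,t)-t\big)=a+\lim_{t\to\infty}t\int_1^\lambda\chi(s,t)\,ds
\]
is finite. It is concave in $\lambda$, because $\chi$ is nonincreasing in $s$.

Moreover $J(\lambda)\ge p(\lambda,0)\ge a+2a\lim\frac1mI(W;O_\lambda|O)$. Reveal the channel part of $O_\lambda$ first and the side information part second. Then (\ref{immse}) gives
\[
J(\lambda)\ge a+a(\lambda-1)\big[\gamma\psi(\lambda\gamma)+\tau d(\lambda,0)\big].
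\]
Let $\lambda\downarrow1$, and use Step 1 and (\ref{stable}). We obtain
\begin{equation}\label{slope}
J'(1+)\ge a\|G-\hat G\|^2 .
\end{equation}

\emph{Step 3: The score.} Put
\[
r_\lambda(t)=t\big(E[V|O_\lambda,V_t]-V_t\big)=-tE[\beta(1/t)|O_\lambda,V_t].
\]
For $u>t$ we have $E[\beta(1/u)|\beta(1/t)]=\frac tu\beta(1/t)$. This gives the classical projection identity \cite{Sta}, $r_\lambda(t)=E[r_\lambda(u)|O_\lambda,V_t]$. Hence $\|r_\lambda(u)-r_\lambda(t)\|^2=\|r_\lambda(u)\|^2-\|r_\lambda(t)\|^2$.

Let $j(t)=1/d(\lambda,t)-t$. Then $0\le j\le p-t\le J(\lambda)$, and $\|r_\lambda(t)\|^2=t-t^2d=tj/(t+j)$. So $r_\lambda(t)$ converges to some $r_\lambda$, and $j(t)\to\|r_\lambda\|^2$. The function $p-t$ is bounded and has derivative $(p-t-j)/(t+j)$. The numerator has a limit, which must then be zero. Thus
\begin{equation}\label{norm}
\|r_\lambda\|^2=J(\lambda).
\end{equation}

Let $E_\lambda$ denote conditional expectation given $(W,O_\lambda)$. The noises in $V_t$ and $V_u$ have correlation $\sqrt{t/u}$, so
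\[
\langle r_\lambda(t),r_\lambda(u)\rangle\le\langle E_\lambda r_\lambda(t),E_\lambda r_\lambda(u)\rangle+\sqrt{t/u}\,J(\lambda).
\]
Let $u\to\infty$ and then $t\to\infty$. This shows that $r_\lambda=E_\lambda r_\lambda$, so $r_\lambda$ is represented by functions of $(W,O_\lambda)$. In particular, $\|r_\lambda(t)-r_\lambda\|$ does not depend on which independent noise is used to form $V_t$.

By (\ref{base}), the estimator $(a\hat V+tV_t)/(a+t)$ is $\simeq E[V|O,V_t]$. Hence
\begin{equation}\label{rone}
r_1\simeq a(\hat V-V).
\end{equation}

\emph{Step 4: The score is a martingale given $W$.} We claim that
\begin{equation}\label{mart}
E_\lambda r_2=r_\lambda\qquad(1\le\lambda<2).
\end{equation}
Put $\delta=2-\lambda$ and $T=(O_2-O_\lambda)/\sqrt\delta=\sqrt\delta\,G+N_1$. Let $V'_u$ be an observation of $V$ at SNR $u\ge1$, with fresh noise. Construct $\tilde T$ by Lemma~\ref{near}, with $\tilde F=\sqrt\delta\,E[G|O_\lambda,V'_u]$, $\Pi=0$ and $\eta=u^{-1/2}$. By (\ref{decay}), both $I(V;\tilde T|O_\lambda,T)$ and $I(V;T|O_\lambda,\tilde T)$ are at most $Km/\sqrt u+o(m)$.

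Fix $L$. Apply (\ref{area}) twice, with $T_2=(O_\lambda,T,\tilde T)$. There is a $t\in[L,2L]$, depending on $u$, such that
\[
\|E[V|O_\lambda,T,V_t]-E[V|O_\lambda,\tilde T,V_t]\|^2\le K/(L\sqrt u).
\]
The first expectation equals $E[V|O_2,V_t]$. So $f=t(E[V|O_\lambda,\tilde T,V_t]-V_t)$ tends to $r_2$ when $u\to\infty$ and then $L\to\infty$.

Let $\mathcal F=(O_\lambda,V_t,V'_u)$. The vector $f$ is a function of $\mathcal F$ and of noise independent of $(W,\mathcal F)$. Hence $E[f|W,\mathcal F]=E[f|\mathcal F]$. Since $E[r_2|W,\mathcal F]=E_\lambda r_2$, we get
\[
\|E_\lambda r_2-E[r_2|\mathcal F]\|\le2\|f-r_2\|\to0 .
\]
Now $(tV_t+uV'_u)/(t+u)$ is an observation of $V$ at SNR $t+u$, and it is sufficient for the pair $(V_t,V'_u)$. Form the scores $r_2(t+u)$ and $r_\lambda(t+u)$ with it. The tower property gives $E[r_2(t+u)|\mathcal F]=r_\lambda(t+u)$. By Step 3, $E[r_2|\mathcal F]\to r_\lambda$. This proves (\ref{mart}).

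Given $W$, expand $r_2$ in Hermite polynomials of $B(2)/\sqrt2$. Let $w_j\ge0$ be the squared norm of the part of degree $j$. By (\ref{norm}) and (\ref{mart}),
\[
J(\lambda)=\sum_{j\ge0}w_j(\lambda/2)^j\qquad(1\le\lambda<2).
\]
The geometric factors justify exchanging the sum with the limit in $m$. As $J$ is concave, $w_j=0$ for all $j\ge2$. So $r_1=E_1r_2$ has components of degrees zero and one only. With (\ref{rone}) and (\ref{slope}), this gives
\begin{equation}\label{lin}
a(\hat V-V)\simeq\bar r(W)+M(W)^TN,\qquad\|M\|^2=J'(1+)\ge a\|G-\hat G\|^2 .
\end{equation}
We may take $M=aE[N\hat V^T|W]$. The gradient of $\hat V$ with respect to $O$ is $\operatorname{Cov}(G,V|O)$, which is integrable. Gaussian integration by parts gives
\begin{equation}\label{stein}
M=aE[\operatorname{Cov}(G,V|O)\,|\,W].
\end{equation}

\emph{Step 5: The receiver knows $M$.} We first show that large singular values carry little of the norm of $M$. For $L\ge1$, let $\Pi(W)$ project onto the left singular vectors of $M$ with singular value above $L$. Then $E\operatorname{rank}\Pi\le Km/L^2+o(m)$. Construct $\tilde O=G+\tilde N$ from $O$ by Lemma~\ref{near}, with this $\Pi$ and $\eta=1/L$.

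Given $W$, the observations $O$ and $\tilde O$ are exchangeable, and $I(V;\tilde O|O)\le Km/L+o(m)$. By (\ref{stable}), $\hat V(O)$ and $\hat V(\tilde O)$ are both within $K/\sqrt L$ of $E[V|O,\tilde O]$. On the other hand, $N-\tilde N$ has conditional covariance $2(I-P)\succeq2\Pi$. So (\ref{lin}) gives
\[
a^2\|\hat V(O)-\hat V(\tilde O)\|^2=\|M^T(N-\tilde N)\|^2\ge2\|\Pi M\|^2 .
\]
Thus the bounded matrices $M_L=(I-\Pi)M$ tend to $M$ as $L\to\infty$.

By (\ref{post}) and (\ref{tal}), $\sqrt a(V-\hat V)=\Xi+e$, where $\Xi$ is standard Gaussian and independent of $O$, and $e\simeq0$. Put $\tilde M(O)=\sqrt a\,E[(G-\hat G)\Xi^T|O]$. Orthogonal projection onto the coordinates of $\Xi$ gives
\begin{equation}\label{proj}
\|\sqrt a(G-\hat G)-\tilde M\Xi\|^2=a\|G-\hat G\|^2-\|\tilde M\|^2 .
\end{equation}
Also $a\operatorname{Cov}(G,V|O)=\tilde M+\sqrt a\,E[(G-\hat G)e^T|O]$. The last matrix has mean nuclear norm at most $\sqrt a\,E[|G-\hat G||e|]=o(m)$. Since $M_L$ is a bounded function of $W$, (\ref{stein}) gives $\langle M_L,M\rangle=\langle M_L,\tilde M\rangle$. Letting $L\to\infty$ yields $\|M\|^2=\langle M,\tilde M\rangle$. Then
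\[
0\le\|M-\tilde M\|^2=\|\tilde M\|^2-\|M\|^2\le\|\tilde M\|^2-a\|G-\hat G\|^2\le0,
\]
by (\ref{lin}) and (\ref{proj}). Equality holds throughout, so
\begin{equation}\label{both}
M(W)\simeq\tilde M(O),\qquad\sqrt a(G-\hat G)\simeq\tilde M\Xi .
\end{equation}
The last $m$ rows of $\tilde M$ are $\sqrt\tau\,E[(\Xi+e)\Xi^T|O]\simeq\sqrt\tau I$, by Bessel's inequality. Write its first $n$ rows as $\sqrt\gamma\,\tilde Q(O)$.

\emph{Step 6: The index.} For an $n\times m$ matrix $Q$, let $\Phi(Q)$ be $\sqrt\gamma\,Q$ stacked on $\sqrt\tau I$. By Lemma~\ref{index}(b), there are an index $U$ and a matrix $Q_0=Q_0(U)$ with $M\simeq\Phi(Q_0)$.

Let $q_i$ be the eigenvalues of $Q_0^TQ_0$, and let $\Pi(U)$ project onto the eigenvectors with $\gamma q_i>b$. By (\ref{post}), (\ref{quad}) and (\ref{lin}),
\[
a\|\Pi\|^2=a^2\|\Pi(\hat V-V)\|^2\ge\|\Phi(Q_0)\Pi\|^2 .
\]
This says that $E\sum_i(\gamma q_i-b)^+=o(m)$. We may therefore clip the singular values of $Q_0$, and those of $\tilde Q\simeq Q_0$, at $\sqrt{b/\gamma}$. Both matrices are now bounded. By (\ref{both}), and then by (\ref{post}) and (\ref{quad}) applied to $\tilde Q-Q_0$,
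\begin{equation}\label{local}
X-\hat X\simeq\tilde Q(V-\hat V)\simeq Q_0(V-\hat V).
\end{equation}

So $X-Q_0V\simeq\hat X-Q_0\hat V$. The left side is a function of $W$, and the right side is a function of $(O,U)$. By Lemma~\ref{index}(a), we can enlarge $U$ so that $X\simeq x_U+Q_0V$.

Put $g=(\sqrt\gamma\,x_U,0)$ and $\Phi_0=\Phi(Q_0)$. Then $N\simeq O-g-\Phi_0V$. Also $M^TN\simeq\Phi_0^TN$, as $N$ is independent of $W$. So (\ref{lin}) becomes
\[
aV+\bar r(W)-\Phi_0^T\Phi_0V\simeq a\hat V-\Phi_0^T(O-g).
\]
Lemma~\ref{index}(a) applies once more. After a last enlargement of $U$,
\begin{equation}\label{theta}
a\hat V\simeq\theta_U+\Phi_0^T(O-g)
\end{equation}
for some vectors $\theta_U$.

\emph{Step 7: The source is Gaussian given the index.} Fix $0<\varepsilon<1$. Put
\[
Q=(1-\varepsilon)Q_0,\quad\Phi=\Phi(Q),\quad\Sigma^{-1}=aI-\Phi^T\Phi=bI-\gamma Q^TQ\succeq b\varepsilon I,\quad\nu=\Sigma\theta_U .
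\]
Given $U$, let $P^\circ$ be the law under which $V\sim\cN(\nu,\Sigma)$ and $O=g+\Phi V+N$. Its posterior is $\cN(V^\circ,I/a)$, where $aV^\circ=\theta_U+\Phi^T(O-g)$. Under the true law, Step 6 gives
\[
\|V^\circ-\hat V\|\le K\varepsilon,\qquad\|G-g-\Phi V\|\le K\varepsilon,
\]
with $K$ independent of $\varepsilon$. By (\ref{post}), $\lim\frac1m\KL(P_{V|O,U}\|P^\circ_{V|O,U})\le K\varepsilon$.

The gradients of the logarithms of the two densities of $O$ given $U$ are $E[G|O,U]-O$ and $g+\Phi V^\circ-O$. By (\ref{stable}), $E[V|O,U]\simeq\hat V$. So their difference has norm at most $K\varepsilon$. Under $P^\circ$, the covariance of $O$ is at most $(1+a/(b\varepsilon))I$. The logarithmic Sobolev inequality gives $\lim\frac1m\KL(P_{O|U}\|P^\circ_{O|U})\le K\varepsilon$.

By the chain rule and data processing, $\lim\frac1m\KL(P_{V|U}\|\cN(\nu,\Sigma))\le K\varepsilon$. A diagonal choice with $\varepsilon\to0$ gives (\ref{hda}), (\ref{gauss}) and (\ref{dec}), with $Q_U\simeq\tilde Q$. This proves Theorem~\ref{main} in the tight case.\hfill$\blacksquare$

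\subsection{The Case Which Is Not Tight}

Here $\tau=0$. Let $(\alpha,s)$ attain (\ref{dual}) at $D^*$. Then $s>0$, because $R^*>0$. As in Rose \cite{Ros}, we use the fact that $c$ is real analytic.

Suppose that $c\equiv1$. Uniqueness of Laplace transforms gives $\alpha(v)P_{V_1}(dv)=\sqrt{s/\pi}\,dv$. Then
\[
R^*=h(V_1)+\tfrac12\log(s/\pi)-sD^*\le h(V_1)-\tfrac12\log(2\pi eD^*),
\]
and the problem would be tight. Therefore $\Gamma=\{w:c(w)=1\}$ has no accumulation point.

The function $\prod_i\alpha(V_i)e^{-s(V_i-\hat V_i)^2}/c(\hat V_i)$ has mean one under $P_V\times P_{\hat V}$. The Donsker--Varadhan inequality and Lemma~\ref{eq} give
\[
\sum_iE[-\log c(\hat V_i)]\le I(V;Y)+smD_m(\gamma)-m(R^*+sD^*)=o(m).
\]
From now on let $i$ be uniform on $\{1,\dots,m\}$. The variables $\hat V_i$ have bounded second moments, so their distance to $\Gamma$ tends to zero in probability.

Let $Y'$ be a second output for the same input, whose noise has correlation $\cos\phi$ with that of $Y$, where $0<\phi\le\pi/2$. Lemma~\ref{near} gives $I(V;Y'|Y)\le n\phi^2/4$. By (\ref{dual}), $R(D)\ge R^*-s(D-D^*)$. Hence $\lim\frac1m\mmse(V|Y,Y')\ge D^*-\rho\phi^2/(4s)$, and
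\[
\|\hat V(Y)-\hat V(Y')\|^2\le\rho\phi^2/s .
\]
Fix $y\notin\Gamma$. With probability tending to one, both estimates of $V_i$ stay a fixed distance from $y$. So $y$ lies between them with limiting probability at most $K_y\phi^2$.

We now use the rotation argument of Kindler and O'Donnell \cite{KOD}. After $k$ rotations through the angle $\phi=\pi/(2k)$, the noise has become an independent copy. Call the resulting output $Y''$. By the union bound, $y$ lies between $\hat V_i(Y)$ and $\hat V_i(Y'')$ with limiting probability at most $kK_y\pi^2/(4k^2)$. As $k$ is arbitrary, this probability is zero.

Such points $y$ are dense, so $\hat V_i(Y)-\hat V_i(Y'')\to0$ in probability. The squares $\hat V_i^2$ are uniformly integrable, since $\hat V_i^2\le E[V_i^2|Y,i]$. Hence the convergence holds in mean square, which means that $\hat V\simeq E[\hat V|X]$.

By Lemma~\ref{index}(a), $\hat V$ is $\simeq$ a function of an index $U$. So $I(V;U)\ge mR^*-o(m)$, and
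\[
I(V;Y|U)=I(V;Y)+I(V;U|Y)-I(V;U)=o(m).
\]
By (\ref{immse}) and Lemma~\ref{eq},
\[
\tfrac12(\gamma-\gamma_e)\mmse(X|Y,U)\le I(X;Y|Z,U)\le I(V;Y|U)+I(X;Y|Z,V)=o(m).
\]
Lemma~\ref{index}(a), applied to $X$ itself, gives (\ref{hda}) with $Q_U=0$. The proof of Theorem~\ref{main} is complete.\hfill$\blacksquare$

\section{Optimal Hybrid Schemes And Pure Analog Schemes}

We now determine which analog gains can occur. The \emph{gain spectrum} of a bounded sequence of random $n\times m$ matrices $Q$ is the weak limit of the mean empirical eigenvalue distribution of $Q^TQ$.

\begin{defi}
A probability measure $\mu$ on $[0,b/\gamma)$ is \emph{admissible} if
\begin{equation}\label{adm}
\mu\{q>0\}\le\rho,\qquad\int\frac{\mu(dq)}{b-\gamma q}\le\min\Big\{1,\frac{1+\rho\gamma}b\Big\}.
\end{equation}
\end{defi}

\begin{lem}\label{nec}
If (\ref{hda}) and (\ref{gauss}) hold, the gain spectrum $\mu$ of $Q_U$ is admissible.
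\end{lem}
\begin{IEEEproof}
The first condition holds because $Q_U$ has rank at most $n$. Put $\sigma(q)=1/(b-\gamma q)$, with $\sigma(b/\gamma)=\infty$. Let $A=f(Q_U^TQ_U)$, where $f(q)=\min\{1,L/\sigma(q)\}^{1/2}$. Then $A$ is a contraction, $A\Sigma_U^{1/2}$ is bounded, and $Q_UA=f(Q_UQ_U^T)Q_U$. Hence $\mmse(AV|U)\le m$, and (\ref{hda}) gives $\mmse(Q_UAV|U)\le n+o(m)$. By (\ref{quad}),
\[
\int\min\{\sigma,L\}\,d\mu\le1,\qquad\int q\min\{\sigma,L\}\,d\mu\le\rho .
\]
Let $L\to\infty$ and use $b\sigma=1+\gamma q\sigma$.
\end{IEEEproof}

\subsection{A Secure Hybrid Scheme With Prescribed Gains}

In the following scheme the index selects rotations of the analog signal. Rotations selected by a shared secret key were used in \cite{YLL}. The encoder is a likelihood encoder in the sense of \cite{SCP}.

\begin{lem}\label{ach}
Let the source be Gaussian and let $\mu$ be admissible. There is an optimal sequence of codes with
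\begin{equation}\label{rec}
E|X-\tilde x(O)-\tilde Q(O)V|^2=o(m),
\end{equation}
where $\tilde Q$ is bounded and has gain spectrum $\mu$. The limits here are ordinary limits.
\end{lem}
\begin{IEEEproof}
Shrink the gains slightly and round them down to a finite set. This gives a measure $\mu'$, arbitrarily close to $\mu$, for which the second inequality in (\ref{adm}) is strict. (If $\mu$ is the point mass at zero, it is already strict.) Take $a'<a$ close to $a$, and put $b'=a'-\tau$.

Let $Q_*$ be an $n\times m$ diagonal matrix with gain spectrum $\mu'$ and with squared entries in $\{0\}\cup\operatorname{supp}\mu'$. Put $\Sigma_*=(b'I-\gamma Q_*^TQ_*)^{-1}$. Then $v_1=\frac1m\tr\Sigma_*$ and $v_2=\frac1n\tr Q_*\Sigma_*Q_*^T$ have limits below one. Let
\[
R_k'=\rho C(\gamma)-\tfrac12\log\frac{a'}{1+\tau}>R_k .
\]
Choose $r\in(0,R_k')$ close to $R_k$, with $r<\rho C(\gamma_e)$ if $\gamma_e>0$.

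\emph{Codebook Generation:} A codeword is $\Theta=(\nu,x,A_1,A_2)$. Its entries are independent, with $\nu\sim\cN(0,(1-v_1)I_m)$, $x\sim\cN(0,(1-v_2)I_n)$, and $A_1,A_2$ uniformly distributed orthogonal matrices. Put $Q=A_2Q_*A_1^T$ and $\Sigma=A_1\Sigma_*A_1^T$. Consider an ideal system in which
\[
\tilde V=\nu+A_1\Sigma_*^{1/2}\xi,\qquad X=x+Q(\tilde V-\nu)=x+A_2Q_*\Sigma_*^{1/2}\xi,
\]
with $\xi$ standard Gaussian. Let $\tilde O$ and $Z$ be the resulting observations.

Given $\xi$, the vectors $\tilde V-\nu$ and $X-x$ are independent and uniform on spheres, and their radii concentrate. They can therefore be coupled, with mean-squared error $o(m)$, to independent Gaussian vectors with variances $v_1$ and $v_2$. Adding $\nu$ and $x$ and using convexity of relative entropy gives $\KL(P_{\tilde V,X}\|\cN(0,I))=o(m)$.

Let $T$ be one of $\tilde V$, $\tilde O$ and $(\tilde V,Z)$. Let $p$ be its density, and let $\varphi$ be its density when $(\tilde V,X)$ is standard Gaussian. Then $E|\log(p/\varphi)(T)|\le\KL(p\|\varphi)+2=o(m)$. Up to errors that are $o(m)$ in probability, $-\log\varphi(T)$ equals $h(\varphi)$, by the coupling. Likewise $-\log p(T|\Theta)$ equals $h(T|\Theta)$, since $T$ is conditionally Gaussian and the determinant of its covariance is fixed. So the normalized information densities of $(\Theta,T)$ converge in probability. In the three cases their limits are
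\[
I_0=\tfrac12\int\log(b'-\gamma q)\,\mu'(dq),\qquad I_0+R_k',\qquad I_0+\rho C(\gamma_e).
\]
For the second we used $\det(I+\Phi(Q)\Sigma\Phi(Q)^T)=\det(a'\Sigma)$.

Draw $\lceil e^{m(I_0+r)}\rceil$ codewords, and run the ideal system with a uniformly chosen label $U$. By the results on random codebooks, the following hold with probability tending to one over the codebook.
\begin{itemize}
\item The law of $\tilde V$ approaches $\cN(0,I)$ in total variation.
\item $U$ can be decoded from $\tilde O$, and also from $(\tilde V,Z)$ if $\gamma_e>0$.
\item All the vectors $\nu$ and $x$ have length at most $K\sqrt m$, and $E|\tilde V|^2\le m+o(m)$.
\end{itemize}
The power constraint holds with probability at least $1/2$, because a chi-square variable has its median below its mean. Fix a codebook with all these properties.

\emph{Encoding:} Given $V$, draw $\tilde V$ from a maximal coupling. Draw $U$ from its conditional law given $\tilde V$, and send $X$ as above. If $\gamma_e=0$ there is no leakage. Otherwise, note that $H(U|\tilde V)=H(U)+h(\tilde V|U)-h(\tilde V)\ge mr-o(m)$. Fano's inequality then gives
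\[
I(V;Z)\le I(\tilde V;Z)=I(\tilde V,U;Z)-I(U;Z|\tilde V)\le nC(\gamma_e)-mr+o(m).
\]

\emph{Decoding:} The receiver decodes $U$ and applies the linear estimator of the ideal system. Its error covariance there is $(\Sigma^{-1}+\gamma Q^TQ+\tau I)^{-1}=I/a'$. The event that $\tilde V\ne V$ or that decoding fails has vanishing probability. All the vectors involved have fourth moments at most $Km^2$, so this event contributes $o(m)$ to mean-squared errors. The distortion of this decoder thus tends to $1/a'$, and (\ref{rec}) holds with the coefficients of the decoded codeword.

Finally, let $\mu'\to\mu$, $a'\to a$ and $r\to R_k$ slowly as $m$ grows.
\end{IEEEproof}

\subsection{Pure Analog Schemes}

\begin{thm}\label{lip}
Let the source be Gaussian. Let $X=f_m(V,\xi)$, where $\xi$ is an independent standard Gaussian vector of any dimension and the Lipschitz constants of the maps $f_m$ are bounded. Suppose that the power and secrecy constraints hold. Then $\liminf D_m(\gamma)>D^*$, unless $\rho=1$, $\tau=0$ and the secrecy constraint is void.
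\end{thm}
\begin{IEEEproof}
Suppose that $\liminf D_m(\gamma)=D^*$. Pass to an optimal subsequence, and take $U$ from Theorem~\ref{main}. It is a function of $F=(\sqrt\gamma X,\sqrt{1+\tau}\,V)$, and $O$ is a degraded version of $F+N$. By (\ref{sdpi}), $H(U)\le KH(U|O)=o(m)$. Then (\ref{key}) gives $R_k=0$, so the secrecy constraint is void.

Moreover $\KL(P_{V|U}\|\cN(0,I))=I(U;V)=o(m)$. Let $\Pi$ project onto the eigenvectors of $\Sigma_U$ with eigenvalue above one. Apply (\ref{quad}) with $A=\Sigma_U^{-1/2}\Pi$, once for $\cN(0,I)$ and once for the law in (\ref{gauss}). This gives $E\tr\Pi(I-\Sigma_U^{-1})=o(m)$. The same holds with $I-\Pi$ in place of $\Pi$.

So the gain spectrum is the point mass at $(b-1)/\gamma>0$. Lemma~\ref{nec} now requires $\rho\ge1$ and $b\le1+\rho\gamma$. But for $\rho\ge1$,
\[
b=(1+\tau)(1+\gamma)^\rho-\tau\ge(1+\gamma)^\rho\ge1+\rho\gamma,
\]
with equality only if $\tau=0$ and $\rho=1$.
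\end{IEEEproof}

The excluded case is that of \cite{Gob}, in which $X=V$ is optimal.

\section{SNR Mismatch Analysis}

Suppose that a code designed for SNR $\gamma$ is used at an SNR $s\ge\gamma$ which the receiver knows.

\begin{thm}\label{curve}
(a) In the model of Section II-B, every optimal sequence has a subsequence along which
\begin{equation}\label{stj}
D_m(s)\to\int\frac{\mu(dq)}{a+(s-\gamma)q}\qquad\text{for all }s\ge\gamma,
\end{equation}
for some admissible $\mu$. If the problem is not tight, the limit is the constant $D^*$.

(b) If the source is Gaussian, then for every admissible $\mu$ some optimal sequence satisfies (\ref{stj}).
\end{thm}
\begin{IEEEproof}
Put $\delta=s-\gamma$. Observing $(Y_s,S)$ is equivalent to observing $O$ and $T=\sqrt\delta X+N_1$. If the problem is not tight, Theorem~\ref{main}(b) gives
\[
I(V;T|O)\le H(U|O)+\tfrac\delta2E|X-x_U|^2=o(m).
\]
Hence $D_m(s)\to D^*$, which is (\ref{stj}) for the point mass at zero.

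Now let the problem be tight, and fix an ultrafilter. We show that (\ref{post}) and (\ref{rec}) imply (\ref{stj}), with $\mu$ the gain spectrum of $\tilde Q$. By (\ref{tal}), $V-\hat V\simeq\Xi/\sqrt a$. So
\[
T':=T-\sqrt\delta(\tilde x+\tilde Q\hat V)\simeq\sqrt{\delta/a}\,\tilde Q\,\Xi+N_1 .
\]
Put $A=aI+\delta\tilde Q^T\tilde Q$. The error of the estimator $\hat V+\sqrt\delta A^{-1}\tilde Q^TT'$ is $\simeq$ a vector with law $\cN(0,A^{-1})$ given $O$. The conditional mean minimizes every positive quadratic form known to the receiver. So $e=V-E[V|O,T]$ satisfies
\[
E|e|^2\le E\tr A^{-1}+o(m),\qquad E[e^TAe]\le m+o(m).
\]

For the lower bound, compare $T'$ with the Gaussian law of covariance $I+\frac\delta a\tilde Q\tilde Q^T$. This gives $I(V;T|O)\le h(T'|O)-h(N_1)\le\frac12E\log\det(A/a)+o(m)$. For $\eta>0$, a second Gaussian comparison yields
\begin{align*}
\tfrac m2+\tfrac12E\log\det(2\pi A^{-1})-o(m)&\le h(V|O,T)\\
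&\le\tfrac12E\log\det\big(2\pi(A+\eta I)^{-1}\big)+\tfrac12E[e^T(A+\eta I)e].
\end{align*}
Hence $\eta E|e|^2\ge E\log\det(I+\eta A^{-1})-o(m)$. Divide by $\eta m$, take the limit in $m$, and let $\eta\downarrow0$. We get $\lim D_m(s)=\lim\frac1mE\tr A^{-1}$, which is (\ref{stj}).

Part (b) now follows from Lemma~\ref{ach}. For part (a), (\ref{local}) supplies (\ref{rec}) for the amplified code of Step 1. The matrices $\tilde Q\simeq Q_U$ have the same gain spectrum, since singular values are Lipschitz in the Frobenius norm. This spectrum is admissible by Lemma~\ref{nec}. The functions $D_m$ are monotone and the limit is continuous, so the amplification does not change the limit. For the same reason, a subsequence that converges to it at every rational $s>\gamma$ converges at every $s\ge\gamma$.
\end{IEEEproof}

Separate coding corresponds to the point mass at zero. The hybrid Wyner--Ziv scheme of \cite{BP} corresponds to the point mass at $(b-1)/(1+\gamma)$. Every curve (\ref{stj}) is analytic in $s$. So an optimal code has no second threshold above its design SNR, and its distortion on any short interval of such SNRs determines its distortion at all of them.

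The robustness measure of \cite{WN,BP} is the distortion exponent $\zeta=-\lim_{s\to\infty}\log D(s)/\log s$, where $D$ is the limiting curve. For a Gaussian source with $\rho\ge1$, the exponents of optimal codes fill exactly the interval $[0,1]$, for every leakage rate. Indeed $\zeta\le1$ because the gains are bounded. Point masses give the endpoints, and a measure with density proportional to $q^{\zeta-1}$ on a short interval $(0,q_0)$ gives any $\zeta\in(0,1)$. If $\rho<1$, then $\mu$ has an atom at zero and $\zeta=0$.

\section{Conclusions}

For the sources considered here, under squared error and with positive minimum distortion, every optimal sequence of codes for the Gaussian wiretap channel is asymptotically hybrid digital-analog. An analog layer can be present only when the Shannon lower bound is tight. For the Gaussian source, the behavior above the design SNR is described by a gain spectrum subject to the two conditions (\ref{adm}), and every such spectrum occurs.

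The proof gives no rate of convergence. It does not describe codes that stay a fixed distance from the optimum, the distortion below the design SNR, or non-Gaussian sources with side information.

\end{document}
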